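# MINIMAL POINTS AND THE BEST COERCIVITY CONSTANT FOR ACCRETIVE OPERATORS WITH SET-CONTRACTIVE RESOLVENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh and Rezaei gave a coercivity condition for zeros of m-accretive operators which contains the factor $1/2$. We find the critical value of this factor in every reflexive Banach space $X$ for operators with a strictly set-contractive resolvent, hence for all m-accretive operators when $X$ is finite-dimensional. It is $1/\mu(X)$, where $\mu(X)$ is the radius of the set of weakly minimal points of the unit ball. Among smooth and strictly convex spaces, the factor $1$ works for all m-accretive operators exactly in Hilbert spaces and in planes, and no factor above $1/2$ works in all spaces of dimension three. Without set-contractivity the formula fails, even for a constant operator on a uniformly convex and uniformly smooth renorming of $\ell_2$.

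**Key Words and Phrases:** Accretive operator, coercivity condition, best constant, minimal point, Lipschitz retraction.

**2020 Mathematics Subject Classification:** 47H06, 47H08, 47H09, 46B20.

## 1. Introduction

### 1.1. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space, $B_r=\{x:\|x\|\le r\}$, and
$$J(w)=\{j\in X^*:\langle w,j\rangle=\|w\|^2=\|j\|^2\}.$$
The space is smooth if $J$ is single-valued. Applying $j\in J(w)$ to $w\pm y$ gives
$$\|w\|\big(\|w\|-\|w-y\|\big)\le\langle y,j\rangle\le\|w\|\big(\|w+y\|-\|w\|\big).\tag{1.1}$$

An operator $A:X\to2^X$ with domain $D(A)$ is accretive if, whenever $y_1\in Ax_1$ and $y_2\in Ax_2$, some $j\in J(x_1-x_2)$ satisfies $\langle y_1-y_2,j\rangle\ge0$. It is m-accretive if in addition $I+\lambda A$ is onto for $\lambda>0$. The resolvents $\mathcal J_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive. Examples are the constant operators and, more generally, $I-T$ with $T:X\to X$ nonexpansive.

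Let $\alpha$ be the Kuratowski measure of noncompactness. A continuous map $F$ is a *strict set contraction* if there is $k\in[0,1)$ with $\alpha(F(S))\le k\alpha(S)$ for all bounded $S$. By Darbo's theorem [5], a strict set contraction of a nonempty bounded closed convex set into itself has a fixed point.

We call an m-accretive operator *of Darbo type* if one of its resolvents is a strict set contraction. This class contains all m-accretive operators with compact resolvent, and so all those on finite-dimensional spaces. It also contains $I-T$ when $T$ is a nonexpansive strict set contraction with constant $k$. Indeed, $2\mathcal J_1=I+T\mathcal J_1$ gives $\alpha(\mathcal J_1S)\le\alpha(S)/(2-k)$.

The next two subsections describe the problem and the geometric constant that answers it. Section 2 determines the best coercivity constant for operators of Darbo type on reflexive spaces, examines the values $1$ and $1/2$, and shows that the Darbo assumption cannot be dropped. Section 3 treats fixed points.

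### 1.2. Some Motivations

**Zeros of accretive operators.** Boundary conditions that produce zeros have been studied extensively; see [7, 11, 14]. In the coercivity conditions for monotone problems in [4, 10, 15], the operator at a distant point $x$ is tested against a point $\bar x$ that may depend on $x$, with $\|\bar x\|<\|x\|$. Khatibzadeh and Rezaei [9] carried these conditions over to m-accretive operators on separable reflexive spaces, at the price of requiring $\|\bar x\|<\frac12\|x\|$. We ask how much of this loss is necessary in a given space.

The proof of [9, Theorem 2.1] shows that the resolvent path is bounded. In its last step the proposed zero depends on a chosen point of the graph, so maximality does not apply directly. A bounded path does yield a zero if bounded closed convex sets have the fixed point property for nonexpansive maps, which is announced for all reflexive spaces in [13]. Our proofs use neither [9] nor [13].

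**Minimal points.** Beauzamy and Maurey [2] call $x$ minimal with respect to a set if no other point is at least as close as $x$ to every point of the set. They relate this notion to contractive projections and to characterizations of Hilbert space. Beauzamy and Enflo [1] use it to approximate fixed points. We need the variant with strict inequalities, known in location theory as weak efficiency [6]. The two notions agree in strictly convex spaces.

### 1.3. Coercivity Conditions

**Definition 1.1** Let $0<\theta\le1$. An accretive operator $A$ satisfies $(\mathrm A_\theta)$, respectively $(\mathrm B_\theta)$, if there are $\rho>0$ and $z\in X$ with the following property. For each $x\in D(A)$ with $\|x-z\|>\rho$, some $\bar x\in D(A)$ with $\|\bar x-z\|<\theta\|x-z\|$ satisfies:

- $(\mathrm A_\theta)$: for every $y\in Ax$ there is $j\in J(x-\bar x)$ with $\langle y,j\rangle\ge0$;
- $(\mathrm B_\theta)$: there are $\bar y\in A\bar x$ and $j\in J(x-\bar x)$ with $\langle\bar y,j\rangle>0$.

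For $\theta=1/2$ these are $(\mathrm A'')$ and $(\mathrm B'')$ of [9]. For $\theta=1$ they are $(\mathrm A')$ and $(\mathrm B')$, and they become (A) and (B) if also $z=0$. In all our counterexamples $z=0$ and the inequalities hold for *every* $j\in J(x-\bar x)$.

**Definition 1.2** Write $u\prec_r x$ if $\|u-b\|<\|x-b\|$ for all $b\in B_r$. Call $x$ *weakly minimal for $B_r$* if there is no such $u$, and put
$$\mu(X)=\sup\{\|x\|:x\text{ is weakly minimal for }B_1\}.$$

Every point of $B_1$ is weakly minimal for $B_1$, and $0\prec_1x$ when $\|x\|>2$. Thus $1\le\mu(X)\le2$. If $x$ is weakly minimal for $B_r$, then $tx$ is weakly minimal for $B_{|t|r}$ for every real $t$.

**Proposition 1.3** *Let $r>0$ and $\mu=\mu(X)$.*

(i) *If $p+d\prec_rp$ and $\|x-p\|\le s\le r$, then $\langle d,j\rangle<0$ for all $b\in B_{r-s}$ and $j\in J(x-b)$.*

(ii) *If $X$ is reflexive and $\|p\|>\mu r$, then $u\prec_rp$ for some $u\in B_{\mu r}$.*

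*Proof.* (i) Since $b+p-x\in B_r$, we have $\|x-b+d\|<\|x-b\|$. Apply (1.1).

(ii) By the definition of $\mu$ there is $u_0\prec_rp$. The sets
$$K(u)=\{u':\|u'-b\|\le\|u-b\|\text{ for all }b\in B_r\}$$
are nonempty and weakly compact, and $u'\in K(u)$ implies $K(u')\subset K(u)$. Hence every chain in $\{K(u):u\in K(u_0)\}$ has a lower bound, and Zorn's lemma gives a minimal member $K(u)$. If $u'\prec_ru$, then $K(u')$ would be a subset of $K(u)$ omitting $u$. So $u$ is weakly minimal for $B_r$. Therefore $\|u\|\le\mu r$, and $u\prec_rp$ because $u\in K(u_0)$. $\square$

## 2. Main results

The argument of [9] tests coercivity along the resolvent path, where the operator has a value pointing towards $z$. We look instead for a point at which the operator has a value pointing towards all the admissible points $\bar x$ at once.

**Theorem 2.1** *Let $X$ be reflexive and $0<\theta\le1$.*

(i) *If $\theta<1/\mu(X)$, then an m-accretive operator of Darbo type on $X$ has a zero if and only if it satisfies $(\mathrm A_\theta)$.*

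(ii) *If $\theta>1/\mu(X)$, there is an affine nonexpansive map $T:X\to X$ with one-dimensional range such that $I-T$ satisfies $(\mathrm A_\theta)$ and has no zero. This operator is of Darbo type.*

*Proof.* Write $\mu=\mu(X)$.

**(i) Only if part.** Take both $z$ and $\bar x$ to be a zero of the operator, and use accretivity.

**If part.** After a translation we may assume that $A$ satisfies $(\mathrm A_\theta)$ with $z=0$. Let $\mathcal J=\mathcal J_\lambda$ be a strict set contraction with constant $k$. Put $c=\|\mathcal J0\|$, so that $\|\mathcal Ju\|\le\|u\|+c$. Choose positive numbers $\gamma,\varepsilon,R$, in this order, with
$$\theta+2\gamma\le\frac{1-2\gamma}{\mu},\qquad 6\varepsilon<(1-k)\gamma,\qquad c\le\varepsilon\gamma R,\qquad\rho<(1-2\gamma)R.$$
Set $r=(1-2\gamma)R/\mu$.

*Step 1: a nearly compact set.* Define
$$S_0=B_R,\qquad S_{n+1}=B_R\cap\overline{\operatorname{conv}\mathcal J(S_n)+B_{3\varepsilon R}}.$$
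These sets are closed, convex and decreasing. They are nonempty because $\mathcal J(B_R)\subset B_{R+c}$ and $c\le3\varepsilon R$. Since $\alpha(S_{n+1})\le k\alpha(S_n)+6\varepsilon R$, we can fix $n$ with $\alpha(S_n)<\gamma R$. Let
$$E=\{x\in\mathcal J(S_n):\|x\|\ge(1-\gamma)R\}.$$
Then $\alpha(E)<\gamma R$. So for some $\kappa>0$, finitely many balls of radius $\gamma R-\kappa$ with centers $p_i\in E$ cover $E$. Put
$$\psi_i(x)=(\gamma R-\|x-p_i\|)_+,\qquad\varphi_i=\frac{\psi_i}{\max\{\kappa,\sum_l\psi_l\}}.$$
The $\varphi_i$ are continuous and $\sum_i\varphi_i\le1$, with equality on $E$.

As $\|p_i\|>\mu r$, Proposition 1.3(ii) gives $d_i$ such that
$$p_i+d_i\prec_rp_i,\qquad\|p_i+d_i\|\le(1-2\gamma)R.$$
In particular $\|d_i\|\le3R$. Let $d(x)=\sum_i\varphi_i(x)d_i$, with $d=0$ if $E$ is empty.

*Step 2: a fixed point.* Define $F(u)=\mathcal Ju+\varepsilon d(\mathcal Ju)$ for $u\in S_n$, and write $x=\mathcal Ju$. If $x\notin E$, then
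$$\|F(u)\|\le(1-\gamma+3\varepsilon)R\le R.$$
If $x\in E$, then $x+d(x)$ is a convex combination of points $x+d_i$ of norm at most $(1-\gamma)R$. Hence
$$\|F(u)\|\le(1-\varepsilon)(R+c)+\varepsilon(1-\gamma)R\le R.$$
Thus $F(S_n)\subset S_{n+1}\subset S_n$. The range of $d$ is bounded and finite-dimensional, so $F$ is a strict set contraction. Darbo's theorem gives $u=F(u)$. For $x=\mathcal Ju$ we obtain
$$\frac\varepsilon\lambda d(x)=\frac{u-x}\lambda\in Ax.\tag{2.1}$$

*Step 3: this point is a zero.* Suppose that some $\varphi_i(x)$ is positive. Then $\|x\|>(1-2\gamma)R>\rho$. The point $\bar x$ supplied by $(\mathrm A_\theta)$ satisfies
$$\|\bar x\|<\theta(R+c)\le(\theta+\gamma)R\le r-\gamma R.$$
Apply Proposition 1.3(i) to each $i$ with $\varphi_i(x)>0$. It gives $\langle d(x),j\rangle<0$ for all $j\in J(x-\bar x)$, which contradicts $(\mathrm A_\theta)$ by (2.1). Hence $d(x)=0$ and $0\in Ax$.

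**(ii)** Choose $v$ weakly minimal for $B_1$ with $\theta\|v\|>1$. Choose $f\in X^*$ with $f(v)=1$ and $\|f\|=1/\|v\|$, and define
$$Tx=(f(x)+1)v.$$
This map is nonexpansive and compact. It has no fixed point, since $f(Tx)=f(x)+1$.

Let $r=|f(x)+1|$. The point $Tx$ is weakly minimal for $B_r$, so $x\prec_rTx$ fails. Also $r\le\|x\|/\|v\|+1<\theta\|x\|$ when $\|x\|$ is large. For such $x$ there is therefore $\bar x$ with
$$\|\bar x\|<\theta\|x\|,\qquad\|Tx-\bar x\|\le\|x-\bar x\|.\tag{2.2}$$
By (1.1), $\langle x-Tx,j\rangle\ge0$ for all $j\in J(x-\bar x)$. $\square$

We next decide when the conditions used for monotone operators remain sufficient with no loss.

**Theorem 2.2** *For a smooth and strictly convex Banach space $X$, the following are equivalent.*

(a) *Every m-accretive operator satisfying $(\mathrm A_1)$ has a zero.*

(b) *Every m-accretive operator satisfying $(\mathrm B_1)$ has a zero.*

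(c) *$X$ is a Hilbert space or $\dim X=2$.*

*Proof.* In a smooth space, $\langle v,Jh\rangle=0$ means that $t\mapsto\|h+tv\|$ is minimal at $0$, that is, $h$ is Birkhoff orthogonal to $v$. For $v\neq0$ the minimizer is unique by strict convexity. So (1.1) gives
$$\langle v,Jh\rangle=0,\quad v\ne0,\quad t>0\quad\Longrightarrow\quad\langle v,J(h+tv)\rangle>0.\tag{2.3}$$

**(a) ⇒ (b).** Since $J$ is single-valued, accretivity shows that $(\mathrm B_1)$ implies $(\mathrm A_1)$.

**(b) ⇒ (c).** James [8] proved that a normed space of dimension at least three is an inner product space if Birkhoff orthogonality is additive in its first variable. So if (c) fails, there is $v\ne0$ such that $H=\{h:\langle v,Jh\rangle=0\}$ is not a linear subspace. We have $H=-H$, and minimizing the norm along lines shows that $X=H+\mathbb Rv$.

Let $x\ne0$. We claim that $\langle w,Jx\rangle>0$ for some $w=h+tv$ with $h\in H$ and $t>0$. Otherwise, letting $t\downarrow0$ and using $H=-H$ gives $H\subset\ker Jx$. Then $X=H+\mathbb Rv$ forces $\langle v,Jx\rangle\ne0$ and $H=\ker Jx$, a contradiction.

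For small $s>0$ the point $\bar x=x-sw$ satisfies $\|\bar x\|<\|x\|$, and $\langle v,J(x-\bar x)\rangle>0$ by (2.3). Thus the constant operator $Ax=v$ satisfies $(\mathrm B_1)$ and has no zero.

**(c) ⇒ (a).** Assume $z=0$. The Hilbert case is known; see [10, 15]. There $(\mathrm A_1)$ forces $\|\mathcal J_\lambda0\|\le\rho$, and any weak cluster point as $\lambda\to\infty$ is a zero by maximal monotonicity.

Let $\dim X=2$. For $x\ne0$ let $h$ span $\ker Jx$, and define $d(x)$ by
$$\langle d(x),Jh\rangle=0,\qquad\langle d(x),Jx\rangle=\|x\|.$$
The functionals $Jh$ and $Jx$ are independent, and $J$ is continuous. So $d$ is well defined, continuous and constant on rays, hence bounded. If $\|\bar x\|<\|x\|$, then $\langle x-\bar x,Jx\rangle>0$, so $x-\bar x=ah+td(x)$ with $t>0$. By (2.3),
$$\langle d(x),J(x-\bar x)\rangle>0\qquad\text{whenever }\|\bar x\|<\|x\|.\tag{2.4}$$

Put $C=\|\mathcal J_10\|+1$ and $s(x)=\min\{C,(\|x\|-\rho)_+\}$. Let $G(x)=x-s(x)d(x)$, with $G(0)=0$. By (1.1) and the uniform continuity of $J$ on the unit sphere,
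$$\|x\|-\|G(x)\|\ge C\,\frac{\langle d(x),J(G(x))\rangle}{\|G(x)\|}\longrightarrow C\qquad(\|x\|\to\infty).$$
Hence $\|\mathcal J_1G(x)\|\le\|x\|$ for large $\|x\|$, and the continuous map $\mathcal J_1G$ sends some ball into itself. Brouwer's theorem gives $x$ with $G(x)-x\in Ax$. By (2.4) and $(\mathrm A_1)$ we must have $\|x\|\le\rho$. Then $G(x)=x$ and $0\in Ax$. $\square$

In particular, the factor $1$ is admissible in $\ell_p^2$ for all $1<p<\infty$. Testing only the direction $-x$ would not reveal this. Indeed, let $0<s<\theta-\frac12$, $x=(1,-s)$ and $\bar x=(\frac12+s)(1,-1)$. For large $p$ we have both $\|\bar x\|_p<\theta\|x\|_p$ and $\langle-x,J(x-\bar x)\rangle>0$.

The two remaining examples are perturbations of a maximum norm. The following lemma makes them smooth.

**Lemma 2.3** *Let $\|\cdot\|_0$ and $\nu$ be equivalent norms on a Hilbert space. Let $0<\varepsilon<1/4$ and $\theta\le 1$, and assume that*
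$$\big|\nu-\|\cdot\|_0\big|\le2\varepsilon\|\cdot\|_0,\qquad\Big(\frac12+2\varepsilon\Big)\frac{1+3\varepsilon}{1-3\varepsilon}<\theta.\tag{2.5}$$
*Suppose there are a vector $v$ and numbers $s,\kappa>0$ such that for each $x$ with $\|x\|_0=1$ some $w$ satisfies*
$$\|x-w\|_0\le\tfrac12+2\varepsilon,\qquad\nu(w-sv)\le\nu(w)-\kappa.\tag{2.6}$$
*Then for each $\eta>0$ there is a uniformly convex and uniformly smooth norm with $\big|\|\cdot\|-\nu\big|\le\eta\|\cdot\|_0$ for which the constant operator $v$ satisfies $(\mathrm A_\theta)$ and $(\mathrm B_\theta)$. Moreover, for $Tx=x-v$, each $x$ of large norm admits $\bar x$ satisfying (2.2).*

*Proof.* We may assume $\eta\le\varepsilon$ and $\eta(4+s\|v\|_0)<\kappa$. With $|\cdot|$ the Hilbert norm, consider the regularization
$$\|w\|^2=\inf_u\{\nu(u)^2+n|w-u|^2\}+|w|^2/n.$$
The first term is a Moreau envelope. The sum is even, 2-homogeneous and strongly convex, and it has a Lipschitz gradient. It therefore defines a uniformly convex and uniformly smooth norm. As $n\to\infty$ this norm tends to $\nu$ uniformly on bounded sets, so a large $n$ gives the required approximation.

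In (2.6) we have $\|w\|_0\le2$. Hence $\|w-sv\|<\|w\|$, and by convexity $\|w-tv\|<\|w\|$ for $0<t\le s$. Given $x$ with $R=\|x\|_0\ge1/s$, choose $w$ for $x/R$ and put $\bar x=x-Rw$. Then $\|\bar x\|<\theta\|x\|$ by (2.5), and $\|x-\bar x-v\|<\|x-\bar x\|$. By (1.1), $\langle v,j\rangle>0$ for all $j\in J(x-\bar x)$. $\square$

In contrast with planes, spaces of dimension three already require the full loss in [9].

**Theorem 2.4** *For every $\theta\in(\frac12,1]$ there is a smooth and strictly convex norm on $\mathbb R^3$ for which a nonzero constant operator satisfies $(\mathrm A_\theta)$ and $(\mathrm B_\theta)$.*

*Proof.* Let $\|\cdot\|_0$ be the maximum norm, and choose $\varepsilon\in(0,1/4)$ satisfying the second inequality in (2.5). Fix an integer $n\ge2/\varepsilon$. For integers $|k|\le n$ put $b_k=k/n$ and
$$f_k(a,b,c)=c+\frac\varepsilon2\Big(2b_kb-b_k^2c+\frac{(-1)^ka}{4n^2}\Big).$$
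The norm $\nu(a,b,c)=\max\{|a|,|b|,\max_k|f_k(a,b,c)|\}$ satisfies (2.5).

Let $\|x\|_0=1$. Choose $\tau\in\{-1,1\}$ with $\tau x_3=|x_3|$, and put $t=|x_3|+\frac12+2\varepsilon\le2$. There is $k$ with $(-1)^k=\tau$ and $|b_k-\tau x_2/(2t)|\le1/n$. Set
$$w=(x_1/2,\ \tau tb_k,\ \tau t).$$
Then $|w_2-x_2/2|\le\varepsilon$ and $\|x-w\|_0\le\frac12+2\varepsilon$. For every $l$,
$$\tau f_l(w)=t+\frac\varepsilon2\Big(tb_k^2-t(b_k-b_l)^2+\frac{\tau(-1)^lx_1}{8n^2}\Big)>0.$$
Thus $\tau f_k(w)$ exceeds every other $|f_l(w)|$ by at least $\varepsilon/(8n^2)$. It exceeds $|w_1|$ and $|w_2|$ by at least $\varepsilon/2$. So $\nu=\tau f_k$ on a ball about $w$ whose radius does not depend on $x$.

For $v=(1,0,0)$ we have $\tau f_k(v)=\varepsilon/(8n^2)$. This proves (2.6), and Lemma 2.3 applies. $\square$

The resolvents of a constant operator are translations, so they satisfy the set contraction inequality with $k=1$. The next result shows that Theorem 2.1(i) fails at this value of $k$.

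**Theorem 2.5** *There is an absolute constant $\theta_0>\frac12$ with the following property. For every $\theta\in(\frac12,1]$ there is a uniformly convex and uniformly smooth space $X$, isomorphic to $\ell_2$, such that $1/\mu(X)\ge\theta_0$ and a nonzero constant operator on $X$ satisfies $(\mathrm A_\theta)$ and $(\mathrm B_\theta)$.*

*Proof.* Denote the norm, inner product and unit sphere of $\ell_2$ by $|a|$, $a\cdot b$ and $S$. Write $\hat a=a/|a|$, and let $\hat0$ be any unit vector. Fix $e\in S$.

*Step 1: an odd map into the equator.* The closed unit ball of an infinite-dimensional Hilbert space admits a Lipschitz retraction onto its sphere (Nowak [12]; Benyamini and Sternfeld [3] proved this for all infinite-dimensional normed spaces). After rescaling, we obtain a Lipschitz map $Q_0:e^\perp\to S\cap e^\perp$ with $Q_0(\xi)=\hat\xi$ for $|\xi|\ge1/16$. For $h=te+\xi\in S$ with $\xi\perp e$, put
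$$Q(h)=\begin{cases}Q_0(\xi),&t\ge0,\\-Q_0(-\xi),&t\le0.\end{cases}$$
The two formulas agree outside two polar caps, whose mutual distance exceeds $1$. Hence $Q$ is odd and Lipschitz, say with constant $\Lambda\ge1$. Also $h\cdot Q(h)\ge-1/16$. Therefore $V(h)=h+\frac14Q(h)$ satisfies
$$|V(h)|\le\tfrac54,\qquad V(h)\cdot\big(Q(h)\pm\tfrac1{16}e\big)\ge\tfrac18.\tag{2.7}$$
Fix the absolute constants
$$M=(600\Lambda)^2,\qquad\sigma=\frac1{1000M},\qquad\theta_0=\frac12+\frac\sigma4.$$
Given $\theta$, choose $\varepsilon\in(0,\sigma]$ satisfying the second inequality in (2.5) and
$$\theta_0\frac{1+3\varepsilon}{1-3\varepsilon}\le\frac{1+\sigma}2.\tag{2.8}$$

*Step 2: the norm.* Put $\omega=1-\sqrt{1-\varepsilon^2/16}$ and $\delta=\omega/256$. Then $16\delta\le\omega\le\varepsilon$. Let $(h_i,u_i)_{i\ge1}$ be dense in $S\times S$. Define inductively
$$\zeta_i=(1-\omega)u_i+\tfrac\varepsilon4e_i\in S,$$
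where $e_i$ is a unit vector orthogonal to $u_i,\zeta_1,\dots,\zeta_{i-1}$. Then $|\zeta_i-u_i|\le\varepsilon/2$. Set $h_{-i}=-h_i$ and $\zeta_{-i}=-\zeta_i$. For distinct nonzero integers $i,l$ we have $\zeta_i\cdot\zeta_l\le1-\omega$. For $i\neq0$ put
$$q_i=Q(h_i)+\tfrac1{16}\operatorname{sgn}(i)\,e,$$
so that $q_{-i}=-q_i$.

For $w=(a,c)\in\ell_2\times\ell_2$ let $\|w\|_0=\max\{|a|,|c|\}$. For $i\ne0$ define
$$t_i(w)=c\cdot\zeta_i,\qquad g_i(w)=6\big(|a|-t_i(w)\big)+|a-t_i(w)h_i|,$$
$$r_i(w)=a\cdot q_i+\max\{g_i(w),0\},\qquad p_i=t_i+\delta r_i.$$
Finally, let
$$p_0(w)=|a|+\delta|c|,\qquad\nu=\sup_{i\in\mathbb Z}p_i.$$
Each $p_i$ is sublinear, and $p_{-i}(-w)=p_i(w)$. Each $r_i$ is $16$-Lipschitz for $\|\cdot\|_0$, and $\sup_it_i(w)\ge(1-\varepsilon)|c|$. Consequently $\nu$ is a norm satisfying (2.5).

*Step 3: the constant operator.* Let $v=(e,0)$, and let $x=(h,u)$ with $\|x\|_0=1$. Choose $i\ge1$ with $|h_i-\hat h|\le\varepsilon$ and $|\zeta_i-\hat u|\le\varepsilon$. Put
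$$t=|u|+\tfrac12+\varepsilon,\qquad w=\big(\tfrac12|h|h_i,\ t\zeta_i\big).$$
Then $\|x-w\|_0\le\frac12+2\varepsilon$ and $g_i(w)\le-5\varepsilon$. For $l\ne0,i$ we have
$$p_i(w)\ge t-32\delta,\qquad p_l(w)\le t-\tfrac\omega2+32\delta,\qquad p_0(w)\le t-\varepsilon+2\delta.$$
So $p_i(w)$ exceeds all the other values by at least $\omega/4$. On a ball about $w$ of radius independent of $x$, the norm $\nu$ therefore equals the functional $(a,c)\mapsto c\cdot\zeta_i+\delta\,a\cdot q_i$. Its value at $v$ is $\delta/16$. This proves (2.6).

*Step 4: a common direction of increase.* Let $x=(h,u)$ with $\|x\|_0=1$. We find $y$ with $\|y\|_0\le2$ such that the right directional derivatives satisfy
$$p_i'(w;y)\ge\frac\delta{32}\quad\text{whenever}\quad\|w-x\|_0\le\tfrac12+\sigma\ \text{ and }\ p_i(w)\ge\nu(w)-\sigma.\tag{2.9}$$
Consider such $w=(a,c)$ and $i$. Since $\|w\|_0\le2$, for $i\ne0$ the number $t=t_i(w)$ satisfies
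$$t\ge\nu(w)-\sigma-32\delta\ge\|w\|_0-7\sigma\ge\tfrac12-8\sigma.\tag{2.10}$$
We also use the elementary fact that $\hat a\cdot b\ge4/5$ if $|b|=1$ and $|a-b|\le3/5$.

*Case 1: $|u|=1$.* Take $y=(0,u)$. Then $p_0'(w;y)=\delta\,\hat c\cdot u\ge4\delta/5$. For $i\ne0$, (2.10) and $|c|\ge2/5$ give $\hat c\cdot\zeta_i\ge1-18\sigma$, so $|\hat c-\zeta_i|\le6\sqrt\sigma$. Thus $u\cdot\zeta_i\ge1/2$, and $p_i'(w;y)\ge\frac12-16\delta\ge\delta/32$.

*Case 2: $|u|<1$, so that $|h|=1$.* Write $V=V(h)$ and take $y=(V,M\delta u)$. Since $\hat a\cdot V\ge\frac45-\frac14>\frac12$, we have $p_0'(w;y)\ge\frac12-M\delta^2\ge\delta/32$.

For $i\ne0$ put $\tau=u\cdot\zeta_i$ and $D=r_i'(w;(V,0))$. The Lipschitz bound for $r_i$ and the inequality $16M\delta\le1/1000$ give
$$p_i'(w;y)\ge\delta\big(M\tau+D-\tfrac1{1000}\big).\tag{2.11}$$
As $|t-\tau|\le\frac12+\sigma$, (2.10) gives $M\tau\ge-9M\sigma=-9/1000$. Moreover $g_i'(w;(V,0))\ge3-\frac54=\frac74$. Hence always $D\ge V\cdot q_i\ge-\frac32$, and $D\ge\frac14$ if $g_i(w)>0$. So (2.11) proves (2.9) if $g_i(w)>0$ or $\tau\ge2/M$.

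It remains to treat $g_i(w)\le0$ and $\tau<2/M$. Here
$$\tfrac12-8\sigma\le t\le\tfrac12+\tfrac2M+\sigma,\qquad\tfrac12-\sigma\le|a|\le t+7\sigma.$$
Thus $t$ and $|a|$ both lie within $3/M$ of $1/2$. The parallelogram law and the inequality $g_i(w)\le0$ yield
$$|2a-h|^2=2|a|^2+2|h-a|^2-1\le\frac{16}M,\qquad|a-th_i|\le6(t-|a|)\le\frac{36}M.$$
It follows that
$$|h_i-h|\le\frac{78}M+\frac4{\sqrt M}\le\frac{30}{\sqrt M},$$
and so $|Q(h_i)-Q(h)|\le1/20$. By (2.7), $D\ge V\cdot q_i\ge1/16$. Now (2.11) proves (2.9) in this case too.

*Step 5: the bound on $\mu$.* Put $d=\sigma y/4$ and let $\|b\|_0\le(1+\sigma)/2$. Then (2.9) applies at $w=x-b-d$. For the indices occurring there, convexity gives $p_i(x-b)\ge p_i(w)+\sigma\delta/128$. Taking the supremum over these indices, we obtain
$$\nu(x-d-b)\le\nu(x-b)-\sigma\delta/128.\tag{2.12}$$

Let $X$ be $\ell_2\times\ell_2$ with the norm given by Lemma 2.3 for some $\eta<\min\{\varepsilon,\sigma\delta/512\}$. By Step 3, the constant operator $v$ satisfies $(\mathrm A_\theta)$ and $(\mathrm B_\theta)$.

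If $\|b\|\le\theta_0\|x\|$, then $\|b\|_0\le(1+\sigma)/2$ by (2.8), and (2.12) gives $\|x-d-b\|<\|x-b\|$. By homogeneity, no $x\ne0$ is weakly minimal for $B_{\theta_0\|x\|}$. In particular, no point of norm at least $1/\theta_0$ is weakly minimal for $B_1$. Hence $\mu(X)\le1/\theta_0$. $\square$

**Remark 2.6** Theorem 2.1 does not decide the endpoint $\theta=1/\mu(X)$. We also do not determine, space by space, the critical constant for $(\mathrm B_\theta)$, or the one for arbitrary m-accretive operators in infinite dimensions. Theorem 2.5 shows that the latter can be strictly smaller than $1/\mu(X)$.

## 3. Application to fixed point theory

Say that $T:X\to X$ satisfies $(\mathrm F_\theta)$ if each $x$ of sufficiently large norm admits $\bar x$ with
$$\|\bar x\|<\theta\|x\|,\qquad\|Tx-\bar x\|\le\|x-\bar x\|.$$
A hypothesis of this kind, with $\theta=1/2$, is used in [9, Section 3].

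**Corollary 3.1** *Let $X$ be reflexive and $0<\theta\le1$.*

(i) *If $\theta<1/\mu(X)$, every nonexpansive strict set contraction $T:X\to X$ satisfying $(\mathrm F_\theta)$ has a fixed point.*

(ii) *If $\theta>1/\mu(X)$, some affine nonexpansive map with one-dimensional range satisfies $(\mathrm F_\theta)$ and has no fixed point.*

*Moreover, for each $\theta\in(\frac12,\theta_0)$ there is a uniformly convex and uniformly smooth space $X$ with $\theta<1/\mu(X)$ on which a nonzero translation satisfies $(\mathrm F_\theta)$.*

*Proof.* In (i), the operator $I-T$ is of Darbo type by Subsection 1.1, and it satisfies $(\mathrm A_\theta)$ by (1.1). So Theorem 2.1(i) applies. Part (ii) is (2.2). The last assertion follows from the construction in Theorem 2.5 and the last statement of Lemma 2.3. $\square$
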